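# Iterative Learning Economic MPC Can Learn a Worse Trajectory: A Sharp Square-Root Law for Constrained Linear Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning economic model predictive control (ILEMPC) accepts initial trajectories of infinite total cost and never increases the long-run average cost. We show that this guarantee does not pass to the learned limit, even for linear systems with positive definite quadratic cost and compact convex constraints. In this class, $j$ iterations raise the cost of any initial segment by at most $O(\sqrt j)$. If the initial stage costs lie below a nonincreasing envelope $e_k$, the bound improves to $O(1+\sum_{k<\sqrt j}e_k)$. For each horizon $N\ge3$, we construct a polytopic problem, with the origin on the constraint boundary, which attains this order for every non-summable envelope. In particular, every iterate can converge to the optimal steady state while the learned limit stays away from it. We also construct one stable, controllable plant, with the origin interior to its constraints, on which the square-root loss occurs for every $N\ge5$ from a suitable asymptotically periodic trajectory.

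## I. Introduction

Model predictive control (MPC) optimizes over a short horizon, so its closed loop is generally suboptimal. When a task is repeated, earlier executions can be used to reduce this gap. In [1], the authors build a terminal set and a terminal cost from stored trajectories and prove that the total cost is nonincreasing. In [2], a fixed point of this scheme is shown to be optimal for linear quadratic problems under a constraint qualification, and a numerical example stalls at a suboptimal trajectory when the qualification fails. Sensitivity to the early trajectories is addressed in [3]. In [4], the method is extended to periodic tasks, with a guarantee on the open-loop cost. A related decomposition in time, which exchanges both primal and dual data, is proved to converge locally in [5].

Economic MPC [6] allows operation whose total cost is infinite. In [7], Long, Xie and Liu combine it with learning by requiring each prediction to end on the previous trajectory. Their ILEMPC accepts any feasible initial trajectory. They prove that the long-run average cost, when it exists, does not increase between iterations. For a convergent initial trajectory of finite total cost, they also prove, under dissipativity and uniqueness assumptions, that every iterate converges to the steady state and that the limit of learning, if it exists, is optimal on each window of length $N$.

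These results suggest that learning can at worst stall. This paper determines how far that expectation is justified when the total cost is infinite. We consider linear systems with positive definite quadratic cost and compact convex constraints, and our contributions are the following.

1) We bound the cost that $j$ iterations can add to any initial segment of the task. If the initial stage costs lie below a nonincreasing sequence $e_k$, the added cost is $O(1+\sum_{k<\sqrt j}e_k)$.

2) For each $N\ge3$, we construct one polytopic problem on which this order is attained for every non-summable envelope. The iterates converge, but their limit is more expensive than the initial trajectory at every time $k\ge N$. Thus the finite-cost hypothesis cannot be replaced by any non-summable monotone decay rate if the learned limit is to reach the steady state. In this example the origin lies on the constraint boundary.

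3) We construct a single plant, with the origin interior to its constraints, on which a longer horizon does not remove the effect. For every $N\ge5$, some initial trajectory leads to a limit whose average cost is larger than that of every iterate by a factor prescribed in advance.

To our knowledge, deterioration of the learned limit has not been shown before for these controllers. The closest analogue of our upper bound is the $O(\sqrt t)$ estimate of Gallay and Slijepčević [8, Proposition 3.1] on the energy flux in one-dimensional dissipative PDEs. Our proof of it adapts the exponential weights of Davies [9]. The main work lies in the matching examples.

Section II recalls the controller. Section III proves the upper and lower bounds, and Section IV treats a single plant with an arbitrary horizon. Section V lists explicit rates, and Section VI concludes.

We write $\mathbb N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|x\|$, and $\|x\|_Q^2=x^TQx$.

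## II. Problem Formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x^0,$$
with constraints $x\in\mathbb X$, $u\in\mathbb U$ and stage cost $l$.

**Assumption 2.1.** The sets $\mathbb X$ and $\mathbb U$ are compact, convex and contain the origin. Moreover, $l(x,u)=\|x\|_{Q_x}^2+\|u\|_{Q_u}^2$ with $Q_x,Q_u$ positive definite.

A feasible trajectory $(x_0(k),u_0(k))_{k\in\mathbb N}$ is given. Every iteration starts from $x^0$. At time $k$ of iteration $j\ge1$, the controller of [7] applies the first input of the solution of the following problem.

**Problem 1**
$$\min\sum_{i=k}^{k+N-1}l(x(i|k),u(i|k))$$
subject to the dynamics, the constraints, and
$$x(k|k)=x_j(k),\qquad x(k+N|k)=x_{j-1}(k+N).$$

It is convenient to maintain a *working trajectory*. At the start of iteration $j$ it equals trajectory $j-1$. At time $k$, its stages $k,\dots,k+N-1$, called the *window*, are replaced by the solution of Problem 1. The replaced stages are feasible for that problem, so the problem is solvable and the working trajectory remains feasible. Letting $k\to\infty$ gives trajectory $j$.

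Write $l_j(k)=l(x_j(k),u_j(k))$. We say that *the learning process converges* if $(x_j(k),u_j(k))$ converges as $j\to\infty$ for every $k$. The stage costs of the limit are then denoted by $l_\infty(k)$.

**Definition 2.1.** The *loss* after $j$ iterations is
$$D_j=\sup_{T\in\mathbb N}\ \sum_{k<T}\big(l_j(k)-l_0(k)\big).$$
An *envelope* is a nonincreasing sequence $e_k\in(0,1]$, and we put $E(t)=\sum_{0\le k<t}e_k$. The initial trajectory *obeys* $e$ if $l_0(k)\le e_k$ for all $k\ge N$.

**Remark 2.1.** Assumption 2.1 implies all four numbered assumptions of [7]. The cost is continuous, the system is dissipative with zero storage function, the origin is the unique minimizer of the rotated cost, and Problem 1 has a unique solution.

## III. Analysis

### A. Upper bound on the loss

Put $z=(Q_x^{1/2}x,Q_u^{1/2}u)$, so that $l=\|z\|^2$.

**Lemma 3.1.** Let $v_i$ and $w_i$ be the values of $z$ in a window before and after it is optimized. Let $\psi_i>0$ satisfy $|\ln(\psi_{i+1}/\psi_i)|\le2\tau$. Under Assumption 2.1, with sums taken over the window,
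$$\sum\psi_i\|w_i\|^2-\sum\psi_i\|v_i\|^2\le4N^2\tau^2\sum\psi_i\|w_i\|^2 .$$

*Proof.* Put $d_i=v_i-w_i$, and let $\psi_*$ be the smallest weight in the window. Optimality over a convex set gives $\sum\langle w_i,d_i\rangle\ge0$. Hence
$$\sum\psi_i(\|v_i\|^2-\|w_i\|^2)\ge\sum\Big(\psi_i\|d_i\|^2+2(\psi_i-\psi_*)\langle w_i,d_i\rangle\Big)\ge-\sum\frac{(\psi_i-\psi_*)^2}{\psi_i}\|w_i\|^2 .$$
The claim follows from $1-\psi_*/\psi_i\le2N\tau$. ∎

**Theorem 3.1.** Let Assumption 2.1 hold. For $j\ge1$ and $T\in\mathbb N$, put $\tau=1/(40N^2\sqrt j)$ and $\pi_k=\exp(-\tau|k-T|)$. Then
$$\max\Big\{l_j(T),\ \sum_{k<T}\big(l_j(k)-l_0(k)\big)\Big\}\le2\sum_{k\in\mathbb N}\pi_k\,l_0(k).\tag{1}$$
In particular, $D_j=O(\sqrt j)$, and every iterate converges to the origin if the initial trajectory does. If the initial trajectory obeys $e$, then
$$D_j\le2N\max_{\mathbb X\times\mathbb U}l+164N^2E(\sqrt j).\tag{2}$$

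*Proof.* Let $\nu=4N^2\tau^2$. Just before time $k$ of iteration $j'\le j$, give stage $i$ the weight
$$\psi_i=\pi_i\exp(-10\nu n_i),\qquad n_i=(j'-1)N+\min\{N,(k-i+N-1)_+\}.$$
Passing from $k$ to $k+1$ multiplies exactly the weights in the window by $\exp(-10\nu)$. No weight increases between iterations. Since $10\nu\le\tau$ and $10\nu Nj=1/(40N)$, the weights satisfy the hypothesis of Lemma 3.1, and $\pi_i/2\le\psi_i\le\pi_i$.

Let $\chi_i=1$ for $i\le T$ and $\chi_i=\pi_i$ for $i>T$. For $\lambda\in\{0,1\}$, evaluate
$$\Phi=\sum_i(\lambda\chi_i+\psi_i)\|z(i)\|^2$$
on the working trajectory. Consider one window and put $Y=\sum\psi_i\|w_i\|^2$. By Lemma 3.1, optimization raises the $\psi$-part by at most $\nu Y$. It does not raise the $\chi$-part if the window lies in $[0,T]$. Otherwise $\chi_i\le2\pi_i\le4\psi_i$ on the window, so the lemma bounds that increase by $4\nu Y$. The change of weights then lowers $\Phi$ by $(1-\exp(-10\nu))Y\ge5\nu Y$.

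Thus $\Phi$ never increases. Dominated convergence as $k\to\infty$ in each iteration gives
$$\sum_i(\lambda\chi_i+\pi_i/2)\,l_j(i)\le\sum_i(\lambda\chi_i+\pi_i)\,l_0(i).$$
The two values of $\lambda$ give (1), and the next two assertions follow directly.

Finally, any $\lceil\sqrt j\rceil$ consecutive terms of $e$ sum to at most $E(\sqrt j)$. Grouping the terms on each side of $T$ gives
$$\sum_k\pi_ke_k\le\frac{2E(\sqrt j)}{1-\exp(-1/(40N^2))}\le82N^2E(\sqrt j),$$
which proves (2). ∎

### B. An auxiliary chain problem

To attain (2), learning must move cost from late stages to early ones while dissipating only a fixed fraction of it. We use two sequences. The sequence $m$ transports a conserved quantity toward early stages by diffusion. The sequence $a$ receives this quantity at a small level and accumulates it at level one. A variable $r$ connects them and is switched on and off by two timers.

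Each *site* $k\in\mathbb N$ carries ten variables,
$$\xi_k=(m_k,a_k,r_k,\alpha_k,\beta_k,\theta_k),\qquad\alpha_k=(p_k,q_k,b_k,b_k'),\qquad\beta_k=(t_k,t_k'),$$
and we put $\xi_{-1}=0$. Define the slacks
$$s_k=m_k+m_{k+1}+r_k-p_k,\qquad s_k'=2a_k+a_{k+1}-r_k-q_k .$$
All variables are restricted to $[-4,4]$ and must satisfy
$$s_k,s_k'\ge0,\quad a_k\le1,\quad0\le r_k\le b_k-b_k',\quad b_k\le t_k\le2b_k,\quad b_k'\le t_k'\le2b_k'.\tag{3}$$
For a parameter $\omega\ge1$, the cost of site $k$ is
$$\ell_k=m_k^2+\omega a_k^2+r_k^2+s_k^2+s_k'^2+\theta_k^2+(\theta_k-b_k)^2+(\theta_k-b_k')^2+(\theta_k-t_k)^2+(\theta_k-t_k')^2 .$$
Group the variables into overlapping *nodes*
$$y(k)=(m_k,a_k,r_k,\ \alpha_k,\alpha_{k+1},\ \beta_{k-1},\beta_k,\ \theta_{k-1},\theta_k,\theta_{k+1})\in\mathbb R^{18}.$$
The cost and constraints of site $k$ involve only $y(k)$ and $y(k+1)$.

**Problem 2** (denoted $W_k$, for $k\ge1$). Minimize $\ell_{k-1}+\ell_k+\ell_{k+1}$ subject to the constraints, keeping all nodes other than $y(k)$ and $y(k+1)$ fixed.

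Because the nodes overlap, the free variables are exactly $\beta_k$, $\alpha_{k+1}$, and $(m,a,r)$ at sites $k$ and $k+1$. A *sweep* solves $W_1,W_2,\dots$ in order.

Let $1\ge h_1\ge h_2\ge\cdots$ be integer powers of two. Let $\theta_k=0$ for $k\le2$ and $\theta_k\in[0,h_k]$ otherwise, and let $1\le J_k<J_k'$ be integers. The initial chain is
$$\begin{gathered}(m_k,a_k)=(1,1)\ \ (k\le2),\qquad(m_k,a_k)=(h_k,0)\ \ (k\ge3),\\ r_k=s_k=s_k'=0,\qquad b_k=t_k=2^{1-J_k}\theta_k,\qquad b_k'=t_k'=2^{1-J_k'}\theta_k .\end{gathered}\tag{4}$$
It is feasible. Put $\gamma=\omega/(5\omega+1)\in[\frac16,\frac15)$ and
$$G_j(k)=\theta_k\big(\min\{1,2^{j-J_k}\}-\min\{1,2^{j-J_k'}\}\big).$$
Note that $G_j(k)\ge\theta_k/2$ for $J_k\le j<J_k'$, and $G_j(k)=0$ for $j\ge J_k'$.

**Lemma 3.2.** All $m_k$ and $a_k$ remain in $[0,1]$. In sweep $j$, problem $W_k$ sets $r_k=r$ and produces the new values
$$m_k^+=m_k+g,\quad m_{k+1}^+=m_{k+1}-r-g,\quad a_k^+=a_k+f,\quad a_{k+1}^+=a_{k+1}+r-2f,$$
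where
$$\begin{aligned}g&=\tfrac13(m_{k+1}-r-m_k)_+,\\ f&=\min\{1-a_k,\ \gamma(2a_{k+1}+2r-a_k)_+\},\\ r&=\min\{G_j(k),\ (m_{k+1}^+-\omega a_{k+1}^+)_+\}.\end{aligned}\tag{5}$$
If $r>0$, then $a_{k+1}^+<1$. Moreover,
$$r\ge\min\Big\{G_j(k),\ \frac{\frac23m_{k+1}-\omega a_{k+1}}{3\omega}\Big\}.\tag{6}$$

*Proof.* We argue by induction, including the assertion that $r_k$ and the slacks of sites $k-1$ and $k$ vanish just before $W_k$.

For any values of $m_{k+1}$ and $a_{k+1}$ in $[0,1]$, problem $W_k$ can make $r_{k+1}=s_{k+1}=s_{k+1}'=0$ by adjusting $p_{k+1}$ and $q_{k+1}$. The timer terms are separately minimized by $b_{k+1}=t_{k+1}$ and $t_k=\min\{2b_k,\theta_k\}$, and likewise for the primed variables. These choices preserve $b'\le b$ and give $b_k-b_k'=G_j(k)$ when $W_k$ is solved.

Let $g$ and $f$ be the changes of $m_k$ and $a_k$. They become the slacks of site $k-1$, so $g,f\ge0$. With $s,s'\ge0$ the new slacks of site $k$, the remaining objective is
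$$(m_k+g)^2+(m_{k+1}-r-g+s)^2+\omega(a_k+f)^2+\omega(a_{k+1}+r-2f+s')^2+g^2+f^2+r^2+s^2+s'^2 .$$
Temporarily omit the box constraints and $a_{k+1}^+\le1$. For $s=s'=0$, the optimality conditions in $g,f,r$ are exactly (5).

They give $a_{k+1}^+\ge(1-4\gamma)(a_{k+1}+r)\ge0$. If $r>0$, then $\omega a_{k+1}^+<m_{k+1}^+\le1$. If $r=0$, then $a_{k+1}^+\le a_{k+1}$ and $m_{k+1}^+\ge\frac23m_{k+1}$. In both cases all four new values lie in $[0,1]$. The derivatives in $s$ and $s'$ are therefore nonnegative and the omitted constraints hold. Hence this point solves $W_k$.

The induction assertion now holds for $W_{k+1}$. It also holds for $W_1$ in every sweep, because (5) keeps $m_i=a_i=1$ and $r_i=0$ for $i\le2$.

Finally, if $r<G_j(k)$, then $r\ge(\frac23m_{k+1}-r)-\omega(a_{k+1}+r)$. Since $2+\omega\le3\omega$, this proves (6). ∎

Define
$$H(R)=\sum_{i=1}^Rh_i,\qquad\phi_j=\sum_kG_j(k),\qquad\Gamma_j=\sum_{i=1}^j\frac{\phi_i}{\sqrt{j-i+1}} .$$
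The next lemma shows that slow withdrawals do not exhaust $m$. Its proof is a discrete rearrangement argument in the spirit of parabolic symmetrization [10].

**Lemma 3.3.** There is an absolute constant $C_0>0$ with the following property. For integers $R\ge1$, $0\le k\le H(R)$ and $0\le j\le R^2$, after sweep $j$ we have
$$m_{k+1}\ge\frac{H(R)-k}{2R}-C_0\Gamma_j .$$

*Proof.* Write $m(S)=\sum_{i\in S}m_i$. Let $U(n)$ be the minimum of $m(S)$ over the $n$-element sets $S\subset\{1,\dots,k+n\}$, with $U(0)=0$. Let $U_j(n)$ be its value after sweep $j$.

View $W_i$ as first subtracting $r$ from $m_{i+1}$ and then transferring $g$ to $m_i$. The subtraction lowers $U(n)$ by at most $r$. The transfer does not lower it. Indeed, $m(S)$ decreases only if $g>0$, $i+1\in S$ and $i\notin S$. In that case the new $m_{i+1}$ is at least the old $m_i$, and we can compare with the set in which $i$ replaces $i+1$.

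Let $n\ge1$, let $S$ attain $U_j(n)$, and put $i=\max S$. Let $\tilde m$ be the sequence just before the transfer in $W_i$ during sweep $j$. Later problems in this sweep do not change $m(S)$. Therefore
$$U_j(n)\ge\tilde m(S)+\tfrac13(\tilde m_{i+1}-\tilde m_i)=\tfrac13\big[\tilde m(S\setminus\{i\})+\tilde m(S)+\tilde m(S\cup\{i+1\})\big].$$
The three sets are admissible for $U(n-1)$, $U(n)$ and $U(n+1)$, respectively. Hence
$$U_j(n)\ge\tfrac13\big[U_{j-1}(n-1)+U_{j-1}(n)+U_{j-1}(n+1)\big]-\phi_j .$$

Let $X_t$ be the random walk with equally likely steps $-1,0,1$, started at $1$ and absorbed at $0$. Iterating the last inequality gives
$$m_{k+1}\ge U_j(1)\ge\mathbb E\,U_0(X_j)-\sum_{i=1}^j\phi_i\,\mathbb P(X_{j-i}>0).$$
By reflection, $\mathbb P(X_t>0)$ is the probability that the unabsorbed walk started at $0$ lies in $\{0,1\}$ at time $t$. By the local central limit theorem, this is at most $C_0/\sqrt{t+1}$.

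Since $h$ is nonincreasing and bounded by one,
$$U_0(n)\ge h_{k+1}+\dots+h_{k+n}\ge(H(R)-k)\min\{n/R,1\}\ge(H(R)-k)\sin(n/R).$$
The proof is finished by
$$\mathbb E\sin(X_j/R)=\Big(\frac{1+2\cos(1/R)}3\Big)^j\sin\frac1R\ge\Big(1-\frac j{3R^2}\Big)\frac5{6R}\ge\frac1{2R}.\qquad∎$$

We measure the unfilled part of $a$ by
$$M=\sum_{i\ge1}2^{-i}(1-a_i).$$
Initially $M=1/4$. By Lemma 3.2, problem $W_k$ lowers $M$ by exactly $2^{-k-1}r$.

**Lemma 3.4.** Suppose that $\phi_j\le1/40$ for all $j$. After sweep $j$ we have $M>0$ and
$$a_{k+1}\le2^{-k}/M+2\Gamma_j\quad(k\in\mathbb N),\qquad a_k=1\quad\big(k<\log_2(1/M)-3\big).$$

*Proof.* Call site $i$ *full* if $a_i=1$. Each sweep raises $\sum a_i$ by at most $\phi_j$, so there is always a first site $k_*$ that is not full, and $M>0$. Put
$$\Delta_i=2a_{i+1}-a_i,\qquad Z=\sum_{i\text{ not full}}(\Delta_i)_+ ,$$
and let $Z_j$ be the value after sweep $j$. Thus $Z_0=0$. We prove inductively that $Z\le1/2$ at all times and that the full sites are exactly those below $k_*$.

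Consider $W_k$. If $k+1<k_*$, then $f=r=0$. If $k+1=k_*$, then $f=0$ and $a_{k_*}$ can only increase, without reaching one, so $Z$ does not increase.

Now let $k\ge k_*$ and put $v=(\Delta_k+2r)_+$. Site $k+1$ does not become full. Each of $\Delta_{k-1}$ and $\Delta_{k+1}$ rises by at most $2f\le2\gamma v$. The term of site $k$ becomes $(1-5\gamma)v$, or disappears if that site becomes full. Thus $Z$ changes by at most
$$2r-\gamma v.\tag{7}$$
If a site $k>k_*$ became full, then $\Delta_{k-1}>1$ would force $Z>1$. So the full sites remain an initial segment as long as $Z\le1$.

During sweep $j$, (7) gives $Z\le Z_{j-1}+2\phi_j$. Before $W_k$, only $W_{k-1}$ changes $\Delta_k$, and it lowers $\Delta_k$ by at most $G_j(k-1)$. Summing (7) and using Fatou's lemma gives
$$Z_j\le Z_{j-1}+2\phi_j-\gamma(Z_{j-1}-\phi_j)\le\tfrac56Z_{j-1}+3\phi_j .$$
Hence $Z_j\le18/40$, and $Z\le1/2$ throughout, which closes the induction. The same recursion gives $Z_j\le4\Gamma_j$, because $3(5/6)^t\le4/\sqrt{t+1}$ for $t\in\mathbb N$.

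For $i\ge k_*$, we have $a_{i+1}\le a_i/2+(\Delta_i)_+/2$. It follows that $a_i\le2^{k_*-i}+Z/2$ for all $i$. In particular $a_{k_*+1}\le3/4$, so
$$2^{-k_*-3}\le M\le2^{1-k_*}.$$
Both claims follow. ∎

We now set the timers so that the connection between $m$ and $a$ stays at the right distance from the full sites.

**Lemma 3.5.** For every $\omega\ge1$ there are $\delta,C>0$ with the following property. For every sequence $h$ as above, the data in (4) can be chosen so that $\theta_k\to0$, every variable converges as the number of sweeps tends to infinity, and after sweep $j\geq1$
$$a_k=1\quad\text{for all }k\le\delta\sum_{i=1}^{\lceil\sqrt j\rceil}h_i^2-C .$$

*Proof.* **Choice of the data.** Choose an integer $d\ge3$ with $2^{1-d}\le1/(48\omega)$, and put
$$\varepsilon=\min\Big\{\frac1{1536\,\omega},\frac1{128\,C_0}\Big\},\qquad\delta=2^{-d-3}\varepsilon .$$
Choose $R_0\ge2$ such that $\frac23\log_2R+d\le\frac14R^{1/3}$ for $R\ge R_0$. Call an integer $R$ *usable* if $R\ge R_0$ and $h_R\ge R^{-2/3}$. Define
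$$\sigma(R)=\delta\sum_{i\le R,\ i\text{ usable}}h_i^2,\qquad K(R)=\lfloor\sigma(R)\rfloor+\log_2(1/h_R)+d .$$
For usable $R$ we have $H(R)\ge Rh_R\ge R^{1/3}$ and $\sigma(R)\le H(R)/4$. Thus
$$K(R)\le H(R)/2\le R.\tag{8}$$

Let $I_k$ be the set of usable $R$ with $K(R)=k$. Both variable terms of $K$ are nondecreasing, so $h_R$ and $\lfloor\sigma(R)\rfloor$ are constant on $I_k$. Every integer between two elements of $I_k$ is therefore in $I_k$. Since $\sigma$ grows linearly there, $I_k$ is finite.

If $I_k$ is empty, set $\theta_k=0$. Otherwise write $I_k=\{R_k^-,\dots,R_k^+\}$ and set
$$\theta_k=\varepsilon h_{R_k^+}/R_k^+,\qquad J_k=(R_k^--1)^2+1,\qquad J_k'=(R_k^+)^2+1 .$$
By (8), $\theta_k\le h_k/k$, and $d\ge3$ gives $\theta_k=0$ for $k\le2$. Call the sweeps $J_k\le j<J_k'$ *slot $k$*. They are exactly the sweeps with $\lceil\sqrt j\rceil\in I_k$. The slots are disjoint, and slot $k$ contains at least $|I_k|R_k^+$ sweeps.

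**Total withdrawal.** Put $R=\lceil\sqrt j\rceil$. If $G_j(k)>0$, then $R\le R_k^+$, so $\theta_k\le\varepsilon h_R/R$. At most one such site has $J_k\le j$. The others have distinct $J_k>j$ and satisfy $G_j(k)\le2^{j-J_k}\theta_k$. Hence
$$\phi_j\le\bar\phi_j:=2\varepsilon h_R/R\le1/40 .$$
The sequence $\bar\phi$ is nonincreasing, and $\sum_{i\le R^2}\bar\phi_i\le4\varepsilon H(R)$. For $R\ge2$ we have $j-1\ge R^2/4$. Chebyshev's inequality for oppositely ordered sequences then gives
$$\Gamma_{j-1}\le\frac2{\sqrt{j-1}}\sum_{i<j}\bar\phi_i\le16\varepsilon\frac{H(R)}R.\tag{9}$$

**Progress in a slot.** We show by induction over the slots that
$$M\le2^{-\sigma(R_k^+)}\quad\text{at the end of slot }k.\tag{10}$$
Let $h$ and $F$ denote the values of $h_R$ and $\lfloor\sigma(R)\rfloor$ on $I_k$. Put $\sigma^-=\sigma(R_k^--1)\ge F-1$ and $\sigma^+=\sigma(R_k^+)<F+1$. At the start of the slot, $M\le2^{-\sigma^-}$. This follows from the induction hypothesis, or from $\sigma^-=0$ for the first slot.

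Suppose that (10) fails. Since $M$ is nonincreasing, $M>2^{-F-1}$ throughout the slot. Take a sweep $j$ in the slot, and put $R=\lceil\sqrt j\rceil$ and $\lambda=H(R)/R\ge h$. When $W_k$ is solved, $m_{k+1}$ and $a_{k+1}$ still have their values from sweep $j-1$. Lemmas 3.3 and 3.4, with (8) and (9), give
$$m_{k+1}\ge\frac\lambda4-16C_0\varepsilon\lambda\ge\frac\lambda8,\qquad a_{k+1}\le2^{1-d}h+32\varepsilon\lambda\le\frac\lambda{24\omega}.$$
By (6), $r\ge\min\{\theta_k/2,\lambda/(72\omega)\}=\theta_k/2$. Over the slot, $M$ therefore decreases by at least
$$2^{-k-1}\,\frac{\theta_k}2\,|I_k|R_k^+=2^{1-F}\delta h^2|I_k|\ge2^{-\sigma^-}(\sigma^+-\sigma^-)\ge2^{-\sigma^-}-2^{-\sigma^+}.$$
This contradicts the failure of (10).

For an arbitrary $j$, put $R=\lceil\sqrt j\rceil$. The bound at the start of the latest slot that has begun gives $M\le2^{2-\sigma(R)}$. This also holds if no slot has begun. Lemma 3.4 yields $a_k=1$ for $k<\sigma(R)-5$. The unusable indices contribute at most $R_0+\sum i^{-4/3}\le R_0+4$ to $\sum h_i^2$, which proves the stated estimate.

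**Convergence.** Fix $k$. The timers at sites up to $k$ are eventually constant, and the corresponding $r_i$ are eventually zero. From then on, $\sum_{i\le k}m_i$ and $\sum_{i\le k}2^{-i}a_i$ increase in each sweep by $g$ and $2^{-k}f$, where $g,f$ belong to $W_k$. These sums are bounded. Hence all $m_k$ and $a_k$ converge, and these transfers tend to zero. At the end of a sweep, $s_k$ and $s_k'$ equal the transfers of $W_{k+1}$, so $p_k$ and $q_k$ converge as well. ∎

### C. Matching lower bound

Let $\mathcal P\subset[-4,4]^{36}$ be the polytope of pairs $(y(k),y(k+1))$ that agree on their shared variables and satisfy (3). It contains the origin.

**Lemma 3.6.** There are $\Lambda\ge3$ and a quadratic form $\Psi$ on $\mathbb R^{36}$ such that
$$\Psi(y,y^+)\ge3(\|y\|^2+\|y^+\|^2)$$
and, for $\omega=1$, the sum $\sum_{i=k-1}^{k+1}\big(\Psi(y(i),y(i+1))-\Lambda\ell_i\big)$ does not depend on the free variables of $W_k$.

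*Proof.* Read $\xi_k$ from $y$, and read $m_{k+1},a_{k+1}$ from $y^+$. The form
$$\bar\ell_k=\ell_k+\tfrac12(m_{k+1}^2+a_{k+1}^2-m_k^2-a_k^2)$$
is positive definite in these variables. Choose $\Lambda\ge3$ with $\Lambda\bar\ell_k\ge18\|\xi_k\|^2$. Let $\|y\|_*^2$ be the sum of squares of the entries of a node, with weight $1$ on $m,a,r$, weight $1/2$ on $\alpha,\beta$, and weight $1/3$ on $\theta$. Set
$$\Psi=\Lambda\bar\ell_k-18\|\xi_k\|^2+9\|y\|_*^2+9\|y^+\|_*^2 .$$
The lower bound is immediate. In the sum, the differences $\bar\ell_i-\ell_i$ telescope to fixed terms. The remaining terms give the square of each free variable the coefficient $-18+18=0$. ∎

**Theorem 3.2.** For each $N\ge3$, there are a problem satisfying Assumption 2.1 with polytopic constraints, an initial state $x^0$, and constants $c,C>0$ with the following property. For every envelope $e$, there is an initial trajectory obeying $e$ for which the learning process converges and, for all $j\ge1$,
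$$l_j(k)\ge2\quad\text{for all }k\le cE(\sqrt j)-C,\qquad D_j\ge cE(\sqrt j)-C .$$

*Proof.* Take the state $x=(y^0,\dots,y^{N-3},\eta)$ and the input $u=(\tilde y,v)$, with all blocks in $\mathbb R^{18}$. The dynamics are
$$(y^0)^+=v,\qquad(y^i)^+=y^{i-1}\quad(1\le i\le N-3),\qquad\eta^+=y^0-\tilde y .$$
Set
$$\mathbb X=[-4,4]^{18(N-2)}\times\{0\},\qquad\mathbb U=\mathcal P,\qquad l=\frac{\|x\|^2}{N-2}+\Psi(u)-\|\tilde y\|^2 .$$
Assumption 2.1 holds by Lemma 3.6. Let $x^0=(y(0),0,\dots,0)$, where $y(0)$ is given by (4). It does not depend on $h$ or on the timers.

The constraint $\eta=0$ forces $\tilde y=y^0$. Feasible trajectories are therefore feasible chains, with
$$x(k)=(y(k),\dots,y(k-N+3),0).$$
At time $k$, the terminal constraint fixes $y(k+3),\dots,y(k+N)$. Only $y(k+1)$ and $y(k+2)$ can change. Each occurs in $N-2$ states of the window and once as $\tilde y$, so its contributions to $l-\Psi$ cancel. By Lemma 3.6, Problem 1 at time $k$ is $W_{k+1}$ with $\omega=1$. One iteration is thus one sweep.

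In (4), all entries of $y(i)$ are bounded by $2h_{i-1}$ for $i\ge3$. Hence $l_0(k)\le C_1h_{k-N+2}^2$ for $k\ge N$, with $C_1\ge1$ independent of $h$. Let $h_i$ be the largest power of two with $C_1h_i^2\le e_{i+N-2}$. Then the initial trajectory obeys $e$, and
$$\sum_{i=1}^Rh_i^2\ge\frac{E(R)-N}{4C_1}.$$

The stage cost at time $k$ is at least $2a_k^2$. Lemma 3.5 therefore gives convergence and the first estimate. The second follows after enlarging $C$, because $l_0(k)\le1$ for $k\ge N$ and the first $N$ costs are uniformly bounded. ∎

**Corollary 3.1.** Let $N\ge3$ and let $e$ be an envelope.

1) If $\sum e_k<\infty$, then for every problem satisfying Assumption 2.1 and every initial trajectory obeying $e$, each pointwise limit point of the iterates has finite total cost and converges to the origin.

2) If $\sum e_k=\infty$, then the learning process in Theorem 3.2 has $l_\infty(k)\ge2$ for all $k$. If also $e_k\to0$, every iterate nevertheless converges to the origin and has the optimal average cost, zero.

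*Proof.* In the first case, (2) bounds $\sum_kl_j(k)$ uniformly in $j$, and Fatou's lemma applies. In the second case $E(\sqrt j)\to\infty$, and the claims follow from Theorems 3.2 and 3.1. ∎

**Remark 3.1.** The task in Theorem 3.2 has finite optimal cost. Replacing $h$ and $\theta$ by zero in (4) gives a feasible trajectory from the same $x^0$ that reaches the origin in finite time. The results of [7] are not contradicted: the example shows that the limits in $j$ and in time cannot be exchanged.

## IV. Extension to a Single Plant with Arbitrary Horizon

In Theorem 3.2, the dimension grows with $N$ and the origin lies on the constraint boundary. Both features can be removed if the initial trajectory is only required to approach a periodic one. We stretch the chain in time using five modes, combined by the convex hull construction of disjunctive programming [11]. The terminal constraint then fixes the mode sequence, by the classical uniqueness argument for bang-bang controls with few switches.

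**Theorem 4.1.** For every $\bar e\in(0,1]$, there is a problem satisfying Assumption 2.1, with $71$ states and a fixed $x^0$, such that $A$ is Schur stable, $(A,B)$ is controllable, and $\mathbb X,\mathbb U$ are polytopes containing the origin in their interiors. For every $N\ge5$, it has an asymptotically periodic initial trajectory for which:

1) $l_0(k)\le\bar e$ for $k\ge N+2$, and $\limsup_{T\to\infty}\frac1T\sum_{k<T}l_j(k)\le\bar e$ for every $j$;

2) the learning process converges, and $l_\infty(k)\ge2$ for every $k$;

3) $D_j=\Theta(\sqrt j)$ as $j\to\infty$, with constants depending on $N$ and $\bar e$.

*Proof.* **Modes.** Write a node as $y=(a,\hat y)$. Mode 1 has polytope $\mathcal P_1=\mathcal P$ and cost $\Psi_1=\Psi-2\|\hat y^+\|^2$. For $i=2,\dots,5$, let $(\rho_i,\kappa_i)$ be $(\frac12,\frac34)$, $(1,2)$, $(1,1)$ and $(2,3)$, respectively, and define
$$\mathcal P_i=\{(y,y^+)\in[-4,4]^{36}:y^+=(a,\rho_i\hat y)\},\qquad\Psi_i=\Lambda a^2+\kappa_i\|\hat y\|^2+\|y^+-(a,\rho_i\hat y)\|^2 .$$
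For all five modes, $\Psi_i\ge2a^2$ and $\Psi_i-\frac12\|y\|^2$ is positive definite.

**Plant.** The state is $(y,\eta,\zeta)\in\mathbb R^{18}\times\mathbb R^{18}\times\mathbb R^{5\times7}$. The input consists of $\mu\in\mathbb R^5$ and $w_i=(\tilde y_i,v_i)\in\mathbb R^{36}$, $i=1,\dots,5$. The dynamics are
$$y^+=\sum_iv_i,\qquad\eta^+=y-\sum_i\tilde y_i,\qquad\zeta_{i\nu}^+=\frac\nu8\zeta_{i\nu}+\Big(1-\frac\nu8\Big)\mu_i\quad(1\le\nu\le7).$$
This system is Schur stable. It is controllable because $(y,\eta)$ is fully actuated and each $\mu_i$ drives seven distinct poles.

Let $\mathbb U_i$ be the set of inputs for which $\mu$ is the $i$-th unit vector, $w_i\in\mathcal P_i$, and the other $w_{i'}$ vanish. Let $\mathbb U$ be the convex hull of these five sets and the cube $\|u\|_\infty\le1/10$. Then $\sum_i\mu_i\le1$ on $\mathbb U$, with equality only on the convex hull of the $\mathbb U_i$. Set
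$$\mathbb X=\Big\{x:\ \|x\|_\infty\le4,\ \ \|\eta\|_\infty\le1-\sum_i\zeta_{i1}\Big\},$$
$$l=\tfrac12\|y\|^2+\|\eta\|^2+\sum_i\big(\Psi_i(w_i)-\tfrac12\|\tilde y_i\|^2\big)+\frac{\bar e}{16}(\|\zeta\|^2+\|\mu\|^2).$$
The initial state has $y=y(0)$, $\zeta_{1\nu}=1$ for all $\nu$, and all other entries zero.

Along a trajectory on which $\mu$ is always a unit vector, $\zeta\ge0$ and $\sum_i\zeta_{i\nu}=1$. Hence $\eta=0$. In mode $i$, the constraints reduce to $(y,y^+)\in\mathcal P_i$. The cost is $\Psi_i(y,y^+)$ plus a term in $[0,\bar e/2]$ that depends only on the mode sequence.

**Mode sequence.** Put $P=\lceil N/3\rceil$. For $N\ge5$ we have $P\ge2$ and $2P<N\le3P$. At time $kP$, use mode 1 to pass from $y(k)$ to $y(k+1)$. Fill the next $P-1$ times with $n$ uses of mode 2, followed by either one use of mode 3 or two uses of mode 4, followed by $n$ uses of mode 5. The parity of $P-1$ determines the choice and $n\ge0$.

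These steps return the node $(a,\hat y)$ to its value. Their costs $\Psi_i$ sum to
$$\Lambda(P-1)a^2+2(1-4^{-n})\|\hat y\|^2+2\cdot4^{-n}\|\hat y\|^2=\Lambda(P-1)a^2+2\|\hat y\|^2.\tag{11}$$

**The controller cannot change the modes.** Let $\Delta\mu(t)$, $0\le t<N$, be the difference between a feasible plan and the working trajectory in a window. Both have the same endpoints, so each polynomial
$$\Pi_i(X)=\sum_{t=0}^{N-1}\Delta\mu_i(t)X^{N-1-t}$$
vanishes at $1/8,\dots,7/8$. The coefficients of $\sum_i\Pi_i$ are nonpositive, so they all vanish. Thus the plan has $\sum_i\mu_i=1$ and $0\le\mu_i\le1$.

It follows that $\Delta\mu_i\le0$ when the working trajectory uses mode $i$, and $\Delta\mu_i\ge0$ otherwise. Each mode occupies at most one interval per period, and $N\le3P$. The coefficients of $\Pi_i$ therefore have at most six sign changes. Since $\Pi_i$ has seven positive roots, Descartes' rule of signs forces $\Pi_i=0$.

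**Reduction to the chain.** Every window contains two or three uses of mode 1. If it contains those at times $(k-1)P$, $kP$ and $(k+1)P$, its endpoints fix $y(k-1)$ and $y(k+2)$. By (11) and Lemma 3.6, Problem 1 is then $W_k$ with $\omega=P$. These triples occur in the order $k=1,2,\dots$. A repeated triple changes nothing, by uniqueness. Neither does a window with two uses, since these belong to the triple just optimized. One iteration is therefore one sweep.

Apply Lemma 3.5 with $\omega=P$ and constant $h$. Choose $h$ so small that initially $\Psi_i\le\bar e/2$ from time $3P\le N+2$ onward. Since $\theta_k\to0$ and the dynamics of $\zeta$ are stable, the initial trajectory approaches a $P$-periodic one.

Theorem 3.1 gives $D_j=O(\sqrt j)$, which proves 1). Lemma 3.5 gives convergence and $l_j(k)\ge2$ for $k\le c\sqrt j-C$, with some $c,C>0$. This proves 2) and the lower bound in 3). ∎

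## V. Examples

For fixed $N\ge3$, Theorems 3.1 and 3.2 determine the worst-case order of $D_j$ as $j\to\infty$ for each envelope.

| Envelope $e_k$ | Worst-case loss $D_j$ | Can the learned limit stay away from the origin? |
|---|---|---|
| constant | $\Theta(\sqrt j)$ | yes |
| $(k+1)^{-p}$, $0<p<1$ | $\Theta(j^{(1-p)/2})$ | yes |
| $(k+1)^{-1}$ | $\Theta(\ln j)$ | yes |
| $((k+3)\ln(k+3))^{-1}$ | $\Theta(\ln\ln j)$ | yes |
| summable | $O(1)$ | no |

The first row also shows when the average guarantee is informative over a finite period. The average over the first $T$ steps exceeds its initial value by at most $O(\sqrt j/T)$. By Theorem 4.1 and its proof, the excess can remain bounded away from zero for $T$ of order $\sqrt j$.

## VI. Conclusion

For constrained linear quadratic tasks with horizon $N\ge3$, we have determined the order of the cost that ILEMPC can add to an initial segment. Up to constants, it is the envelope of the initial stage costs summed over $\sqrt j$ steps. Summability is the exact condition on a monotone envelope under which the learned limit must converge to the steady state. The square-root loss also occurs on one fixed plant for every $N\ge5$.

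The lower bounds do not cover $N=2$, and the dependence of the constants on $N$ is not claimed to be sharp. The examples are worst-case constructions, and we make no claim that they persist under perturbations of the data.
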